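# Conservation and the Wisdom of Crowds: Which Learning Rules Survive Misinformation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When is a society guaranteed to learn what each of its members would have learned alone? I answer this question for non-Bayesian learning on networks, where individuals may misspecify their signals and each has her own monotone, homogeneous aggregation rule. Provided that conversation leads to consensus and everyone has a voice, the guarantee holds if and only if communication *conserves* a weighted geometric mean of individuals' odds. The log-linear rule is one member of an infinite-dimensional family with this property. For every such rule, the states on which society can settle are determined by a cut condition. With three or more states, only a dictatorship can prevent society from adopting a belief that all its members would reject. Nevertheless, some conservative rules aggregate dispersed information and also keep a small misinformed minority from misleading more than a small share of society, on every connected undirected network.

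JEL Classification: D71, D83, D85

Keywords: Social learning, misinformation, model misspecification, group irrationality, conservation law, minimum cut

> "Madness is rare in individuals—but in groups, parties, nations, and ages it is the rule."
>
> —Friedrich Nietzsche, *Beyond Good and Evil*

> "Nothing is created, either in the operations of art or in those of nature."
>
> —Antoine Lavoisier, *Traité élémentaire de chimie*

## 1 Introduction

People misread evidence, and they pass their conclusions on to others. Many misreadings are harmless in isolation: someone who overrates the precision of her signals still finds the truth if she observes enough of them. A minimal requirement on social learning is that it should not turn such harmless errors into collective failure.

Chen (2024) shows that this requirement is demanding. He calls its violation *strong group irrationality*: each individual would learn the truth alone, but society does not. In his model everyone adopts a common social belief after each round of communication, and this belief behaves like a power mean of individual beliefs. Every power other than zero turns out to be vulnerable. This singles out the log-linear rule, and Chen conjectures that his results extend to societies whose members hold different beliefs. The conclusion is uncomfortable, because under the log-linear rule one sufficiently misinformed individual can mislead everybody.

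This paper characterizes the rules that meet the requirement. Individuals communicate over a network and need not agree after each round. Each uses her own aggregation function, which is monotone and homogeneous but need not be smooth or belong to any parametric family.

The main result, Theorem 1, is a conservation law. Suppose that conversation without news leads to consensus and that everyone has some effect on this consensus. Then society is immune to strong group irrationality if and only if communication leaves a weighted sum of individuals' log-odds unchanged. Communication may move evidence between people in highly nonlinear ways, but it may not create or destroy evidence. If everyone must hold the same belief, conservation forces the log-linear rule. Otherwise it does not. For instance, two individuals who both use the arithmetic mean are vulnerable, and so are two who both use the harmonic mean, yet a pair with one of each is immune.

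Section 6 describes what conservative rules do under arbitrary misinformation. Each rule assigns to each group a *capacity*, the largest amount of evidence that the group can pass to outsiders in one period. Theorem 2 shows that, apart from ties, society can settle on a state exactly when no group receives contrary evidence faster than its capacity. Signals enter this condition only through their relative entropies, as in Berk's (1966) theorem for a single learner.

Section 7 draws a negative and a positive conclusion. With three or more states, every non-dictatorial rule can lead society to a belief that none of its members would form alone (Theorem 3). On the other hand, the damage done by misinformed individuals is bounded by the capacity of the cut around them, however wrong they are (Theorem 4). As a result, a simple capped rule has three properties on every connected undirected network:

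- it aggregates dispersed information;
- it is immune to strong group irrationality;
- it lets a vanishing share of misinformed individuals mislead only a vanishing share of society.

No rule with a common social belief that satisfies my assumptions has all three. A wise crowd must be able to disagree.

Section 2 gives examples. Sections 3 and 4 present and discuss the model. Sections 5 to 7 contain the main results, and Section 8 two extensions. Section 9 reviews the literature and Section 10 concludes. Proofs are in the Appendix.

## 2 Examples

In both examples, $y_j$ is the probability that individual $j$ assigns to a given state. Individual $i$ computes a score $\psi_i(y)$ for each state, normalizes the scores into a belief, and then updates on her private signal.

**Example 1.** (Two wrongs make a right) There are two individuals, with

$$\psi_1(y)=\frac{y_1+y_2}{2},\qquad \psi_2(y)=\frac{2y_1y_2}{y_1+y_2}.$$

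Chen (2024) shows that either function produces strong group irrationality when both individuals use it. Here, however, $\psi_1(y)\psi_2(y)=y_1y_2$. By Theorem 1, this identity implies that the pair learns the truth whenever each would learn it alone.

**Example 2.** (The capped rule) Let $(a_{ij})$ be a symmetric, irreducible stochastic matrix with positive diagonal. Fix $\kappa>0$, let $\phi(u)=\max\{-\kappa,\min\{u,\kappa\}\}$, and set

$$\log\psi_i(y)=\log y_i+\sum_j a_{ij}\,\phi(\log y_j-\log y_i). \tag{1}$$

When neighbors' probabilities are within a factor $e^\kappa$ of each other, this is the log-linear rule. Larger disagreements are treated as if they had size $\kappa$. Since $\phi$ is odd, $\prod_i\psi_i(y)=\prod_i y_i$, and the rule is again immune.

Reciprocity matters here. Suppose that two individuals put weight $1/2$ on each other but use different caps. Then no weighted product is conserved, and Theorem 1 implies that some harmless misperceptions prevent learning.

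## 3 Model Setup

Society is $N=\{1,\dots,n\}$ with $n\ge2$. The state space $\Theta$ is finite with $|\Theta|\ge 2$, and the true state is $\theta^*$. Individual $i$ starts with a full-support prior $\mu_{i,0}$. I write $\mu_t(\theta)=(\mu_{1,t}(\theta),\dots,\mu_{n,t}(\theta))$. Each period $t\geq 1$ has two stages.

### 3.1 Social learning stage

Individual $i$ forms the interim belief

$$v_{i,t}(\theta)=\frac{\psi_i(\mu_{t-1}(\theta))}{\sum_{\theta'}\psi_i(\mu_{t-1}(\theta'))}. \tag{2}$$

The profile $\psi=(\psi_1,\dots,\psi_n)$ is the ***rule***. A network is described by letting $\psi_i$ depend only on $i$'s neighbors.

**Assumption 1.** (Averaging) *Each $\psi_i:\mathbb R^n_{++}\to\mathbb R_{++}$ is weakly increasing and homogeneous of degree one, with $\psi_i(\mathbf 1)=1$.*

In logarithms the rule becomes $T(x)=\log\psi(e^x)$, where operations are coordinatewise. Assumption 1 says that $T$ is monotone, $T(0)=0$, and $T(x+a\mathbf 1)=T(x)+a\mathbf 1$. Hence

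$$\min_j(x_j-y_j)\le T_i(x)-T_i(y)\le\max_j(x_j-y_j)\quad\text{for all }i,x,y. \tag{3}$$

**Assumption 2.** (Consensus) *For each $x$, the iterates $T^k(x)$ converge to a constant vector $C(x)\mathbf 1$.*

**Assumption 3.** (Voice) *For each $i$, the function $C$ is not independent of $x_i$.*

### 3.2 Private learning stage

A signal profile $s_t$ is drawn from a full-support distribution $l$ on a finite set $S=\times_iS_i$, where $|S_i|\ge2$. Draws are independent over time but may be correlated across individuals. The marginals of $l$ are $l_i$. Individual $i$ perceives full-support likelihoods $\hat l_i(\cdot|\theta)$, possibly incorrect, and updates by Bayes' rule:

$$\mu_{i,t}(\theta)\propto v_{i,t}(\theta)\,\hat l_i(s_{i,t}|\theta). \tag{4}$$

An ***environment*** is a tuple $(\theta^*,S,l,\hat l)$. It has ***good news*** if, for every $i$ and $\theta$, some signal has strictly higher perceived likelihood in $\theta$ than in any other state. Society ***settles on*** $\theta$ if $\mu_{i,t}(\theta)\to1$ for all $i$.

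### 3.3 Group irrationality

Define the relative entropy and its minimizers by

$$\mathcal R_i(\theta)=\mathbb E\log\frac{l_i(s_i)}{\hat l_i(s_i|\theta)},\qquad \Theta_i=\arg\min_\theta\mathcal R_i(\theta).$$

An individual who learns alone concentrates her belief on $\Theta_i$ (Berk, 1966). Her perception is ***innocuous*** if $\Theta_i=\{\theta^*\}$. The following notions are due to Chen (2024).

**Definition 1.** ***Group irrationality*** occurs if $\mu_{i,t}(\cup_j\Theta_j)$ fails to converge to 1 for some $i$. ***Strong group irrationality*** occurs if all perceptions are innocuous and society does not settle on $\theta^*$. A rule is ***immune*** to either event if that event has probability zero for all environments and priors. Otherwise the rule is ***susceptible*** to it.

## 4 Discussion of Assumptions

**Social learning rule.** State-by-state aggregation as in (2) follows Molavi et al. (2018). I impose no differentiability or curvature condition. In logarithms, Assumption 1 describes the robust opinion aggregators of Cerreia-Vioglio et al. (2024). It admits power means with individual-specific powers, order statistics, trimmed means, and their compositions. Chen's common social belief is the case $\psi_1=\dots=\psi_n$.

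**Consensus and voice.** Assumption 2 concerns conversation without news. It does not require individuals to agree while signals keep arriving. Assumption 3 is the counterpart of assuming positive weights.

Both follow from a standard connectivity condition. Let $e_j$ be the $j$th unit vector, and say that $i$ listens to $j$ if $T_i(\varepsilon e_j)>0$ for all $\varepsilon>0$. Suppose that everyone listens to herself and that the listening graph is strongly connected, as in both examples. Then $T^n(\varepsilon e_j)$ is strictly positive in every coordinate, so $\min T^n(x)>\min x$ for every nonconstant $x$. Along any orbit, which is bounded by (3), the minimum increases to a limit $C$. Every limit point $y$ of the orbit satisfies $\min T^n(y)=\min y=C$, and therefore equals $C\mathbf 1$. Finally, $C(e_j)>0=C(0)$.

**Signals.** Correlation across individuals is allowed, as in Chen (2024). The general necessity proof uses it to synchronize the arrival of news. Proposition 1 dispenses with it for the usual rules.

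## 5 Characterization of Immune Rules

**Definition 2.** A rule is ***conservative*** if there are weights $w\in\Delta_{++}(N)$ such that

$$\prod_i\psi_i(y)^{w_i}=\prod_i y_i^{w_i}\quad\text{for all }y\in\mathbb R_{++}^n. \tag{5}$$

Equivalently, $w\cdot T(x)=w\cdot x$. The normalization in (2) cancels in odds, so a conservative rule satisfies

$$\sum_i w_i\log\frac{v_{i,t}(\theta)}{v_{i,t}(\theta')}=\sum_iw_i\log\frac{\mu_{i,t-1}(\theta)}{\mu_{i,t-1}(\theta')}.$$

Under Assumption 2 the weights are unique, because $C(x)=w\cdot x$.

**Theorem 1.** (Conservation law) *Under Assumptions 1–3, a rule is immune to strong group irrationality if and only if it is conservative. More precisely:*

*(i) If the rule is conservative and all perceptions are innocuous, society settles on $\theta^*$ almost surely. With uniform priors,*

$$\sum_i w_i\,\mathbb P\big(\mu_{i,t}(\theta)\ge\mu_{i,t}(\theta^*)\big)\le\rho^t\quad\text{for all }\theta\ne\theta^*\text{ and all }t,$$

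*where $\rho<1$ depends on the environment but not on the rule or the network.*

*(ii) If the rule is not conservative, there is an environment with innocuous perceptions and good news in which, from every prior, society fails to settle on $\theta^*$ with positive probability.*

Conservative rules are plentiful. They include the log-linear rule on any strongly connected network, with $w$ equal to eigenvector centrality. They also include every rule of the form

$$T_i(x)=x_i+\frac1{w_i}\sum_{j\neq i} f_{ij}(x_j-x_i),\qquad f_{ij}(u)=-f_{ji}(-u),$$

where the $f_{ij}$ are weakly increasing, vanish at zero, and have Lipschitz constants whose sum over $j$ is at most $w_i$. This freedom disappears when beliefs must coincide, as (5) shows at once.

**Corollary 1.** (Common social belief) *Under Assumptions 1–3, if $\psi_1=\dots=\psi_n$, the rule is immune to strong group irrationality if and only if $\psi_i(y)=\prod_jy_j^{w_j}$ for some $w\in\Delta_{++}(N)$.*

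When conversation quickly removes large disagreements, failure does not require correlated signals.

**Proposition 1.** (Independent signals) *Suppose that Assumptions 1–3 hold and that, for some $k$, $\max T^k(x)-\min T^k(x)$ is bounded in $x$. Then the environment in Theorem 1(ii) can be chosen with signals independent across individuals.*

The condition holds for every rule with a common social belief. It also holds for power means of a common nonzero degree on any strongly connected, aperiodic network.

### 5.1 Proof sketch

**Necessity.** When society is nearly certain of one state, the log-odds of any other state approximately follow $Y_t=T(Y_{t-1})+Z_t$, where $Z_t$ is the vector of perceived log-likelihood ratios. Let news be rare. Society then reaches consensus between arrivals, so a piece of news $V$ moves everyone by $C(V)$.

Suppose that $\mathbb EV=0$ but $\mathbb EC(V)\neq0$. Society drifts although no individual does. After a slight tilt of the signals, all individuals drift one way and society drifts the other. Immunity therefore requires $\mathbb EC(V)=0$ whenever $\mathbb EV=0$. As in Harsanyi's (1955) aggregation theorem, this forces $C(x)=w\cdot x$. One round of communication does not change the eventual consensus, so $w\cdot T(x)=w\cdot x$.

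**Sufficiency.** Conservation controls only an average, while learning concerns every individual. Monotonicity closes this gap. Under a monotone conservative rule, communication weakly lowers the weighted sum of *every convex function* of log-odds. With innocuous perceptions, private learning lowers in expectation a small positive power of the odds of each false state. Together these facts give a geometric contraction.

*Remark 1.* Both directions hold more widely. The proof of (i) proceeds one period at a time and uses only Assumption 1 and (5). It therefore allows the rule and the network to depend on history, provided that $w$ stays fixed.

The proof of (ii) uses the actual updating rule only through properties (a) and (b) in the proof of Lemma 2. It therefore covers any updating rule that keeps odds within the range of individuals' odds and satisfies $v_i(\theta)/\psi_i(\mu(\theta))\to1$ uniformly as $\max_j\mu_j(\theta)\to0$. This includes all of Chen's regular aggregators.

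## 6 Characterization of Asymptotic Beliefs

I now fix a conservative rule and allow arbitrary perceptions. For $x\in\mathbb R^n$ and $G\subseteq N$, write $x[G]=\sum_{i\in G}w_ix_i$ and $w(G)=\sum_{i\in G}w_i$.

**Definition 3.** The ***outflow*** from group $G$ at $x$, and the ***capacity*** of $G$, are

$$q_G(x)=(x-T(x))[G],\qquad c(G)=\sup_x q_G(x)\in[0,\infty].$$

Conservation gives $c(\emptyset)=c(N)=0$. For the log-linear rule, every other group has infinite capacity. For the capped rule, $c(G)=\frac\kappa n\sum_{i\in G,\,j\notin G}a_{ij}$, which is proportional to the weight of the cut around $G$.

For two states $\theta'\ne\theta$, let $m_i=\mathcal R_i(\theta)-\mathcal R_i(\theta')$. This is the rate at which $i$ perceives evidence for $\theta'$ against $\theta$. Define

$$\mathcal D(\theta',\theta)=\max_{G\ne\emptyset}\frac{m[G]-c(G)}{w(G)}, \tag{6}$$

and let $u(m)$ be the unique solution of

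$$\min_u\sum_iw_iu_i^2\quad\text{subject to}\quad u[N]=m[N],\quad u[G]\ge m[G]-c(G)\ \text{ for all }G. \tag{7}$$

Thus $u(m)$ is the most equal division of society's evidence that the capacities permit.

**Theorem 2.** (Cut condition) *Let the rule be conservative and satisfy Assumptions 1 and 2. Fix a state $\theta$.*

*(i) If $\mathcal D(\theta',\theta)>0$ for some $\theta'$, society settles on $\theta$ with probability zero.*

*(ii) Suppose that $\mathcal D(\theta',\theta)<0$ for all $\theta'\ne\theta$. If the environment has good news, society settles on $\theta$ with positive probability. If $|\Theta|=2$, it does so almost surely, with or without good news.*

*(iii) Almost surely on the event that society settles on $\theta$, for every $i$ and $\theta'\neq\theta$,*

$$\tfrac1t\log\mu_{i,t}(\theta')\to u_i(m).$$

The group $G=N$ in (6) requires that $\theta$ minimize the weighted relative entropy $\sum_iw_i\mathcal R_i$. This is the familiar condition for the log-linear rule. The other groups add a second requirement: no faction may accumulate contrary evidence faster than it can pass that evidence on. When no capacity constraint in (7) binds, everyone learns at the log-linear rate $m[N]$, so nonlinearity costs nothing in speed.

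**Example 3.** In Example 1, $c(\{1\})=\frac12\log2$ and $c(\{2\})=\infty$. Let there be two states, and let $m_i$ be $i$'s rate of evidence for the false one. Apart from ties, the pair learns the truth if and only if $m_1+m_2<0$ and $m_1<\log 2$. The individual who averages arithmetically can be corrected only if she is misled by less than one bit per period.

Conservative rules also aggregate information that no single individual possesses.

**Proposition 2.** (Dispersed information) *Let the rule be conservative and satisfy Assumptions 1 and 2. Suppose that $\hat l_i(\cdot|\theta^*)=l_i$ for all $i$, and that for each $\theta\ne\theta^*$ some $i$ has $\hat l_i(\cdot|\theta)\ne l_i$. Then society settles on $\theta^*$ almost surely.*

## 7 Group Irrationality and Learning Robustness

### 7.1 An impossibility theorem

Conservation protects society when its members would agree. When they would disagree, one might still hope that society sides with at least one of them.

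**Theorem 3.** (Dictatorship) *Let $|\Theta|\ge3$, and let Assumptions 1 and 2 hold. If the rule is immune to group irrationality, there is an individual $j$ such that $\psi_j(y)=y_j$ and $C(x)=x_j$ for all $y$ and $x$.*

Such an individual listens to no one, and conversation always ends at her opinion. The rule under which everyone copies her is indeed immune.

### 7.2 Containing misinformation

Split society into a nonempty set $H$ with innocuous perceptions and a set $B=N\setminus H$ with arbitrary perceptions. Fix $\theta\ne\theta^*$ and let $g_i=\mathcal R_i(\theta)-\mathcal R_i(\theta^*)$, which is positive for $i\in H$.

**Corollary 2.** (Capture) *In the setting of Theorem 2, let $|\Theta|=2$ and $B\ne\emptyset$. If $g[G]<c(G)$ for all nonempty $G\subseteq H$, some perceptions of $B$ make society settle on the false state almost surely. If $g[G]>c(G)$ for some $G\subseteq H$, that event has probability zero for all perceptions of $B$.*

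Under the log-linear rule, therefore, any one individual can capture society. By Corollary 1, the same is true of every rule with a common social belief that satisfies Assumptions 1–3 and is immune to strong group irrationality. Finite capacities change this conclusion.

The next result holds for any number of states and does not require exact conservation. For any weights $w\in\Delta_{++}(N)$, define $q_H$ as in Definition 3 and let

$$\omega(H)=\sup_xq_H(x)-\inf_xq_H(x).$$

If the rule conserves $w$, then $\omega(H)=c(H)+c(B)$.

**Theorem 4.** (Containment) *Under Assumption 1, for all perceptions of $B$ and all $\varepsilon>0$, almost surely*

$$\limsup_{t\to\infty}\frac1t\sum_{\tau=1}^t\sum_{i\in H}w_i\,g_i\,\mathbb 1\{\mu_{i,\tau}(\theta)>\varepsilon\}\le\omega(H).$$

With $H=N$, the theorem shows that immunity degrades continuously. If $|w\cdot T(x)-w\cdot x|\le\eta$ for all $x$, the long-run weighted share of individuals who put more than $\varepsilon$ on $\theta$ is at most $2\eta/\min_ig_i$.

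For the capped rule, $w_i=1/n$ and $\omega(H)\le2\kappa|B|/n$. This gives the following result.

**Corollary 3.** (Wisdom in a large society) *Consider the capped rule on any network. Suppose that $g_i\ge \underline g>0$ for all $i\in H$. Then, almost surely, the long-run average number of individuals who put probability above $\varepsilon$ on $\theta$ is at most*

$$\left(1+\frac{2\kappa}{\underline g}\right)|B|.$$

The bound does not depend on the size of society, the location of the misinformed, or the severity of their errors. The same rule satisfies Theorem 1(i) and Proposition 2.

## 8 Extension: Other Forms of Communication

### 8.1 Communicating odds

Let $\Theta=\{\alpha,\beta\}$, and suppose that individuals apply $\psi_i$ to the odds of $\alpha$ against $\beta$ instead of to probabilities. One can then say exactly who believes what, even when society polarizes. Let $m_i=\mathcal R_i(\beta)-\mathcal R_i(\alpha)$.

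**Proposition 3.** (Polarization along a minimum cut) *Under Assumptions 1–3, a rule applied to odds is immune to strong group irrationality if and only if it is conservative. In that case, the function $G\mapsto m[G]-c(G)$ on subsets of $N$ has a smallest and a largest maximizer. Almost surely, everyone in the smallest becomes certain of $\alpha$, and everyone outside the largest becomes certain of $\beta$.*

### 8.2 Aggregators without regularity

With a common social belief, symmetry alone yields an impossibility. Let

$$v_t=F_t(\mu_{1,t-1},\dots,\mu_{n,t-1};v_1,\dots,v_{t-1}),$$

where the $F_t$ are arbitrary functions with full-support values. Following the terminology of Bartholdi et al. (2021), call the aggregator ***equitable*** if some group of permutations, acting transitively on $N$, leaves every $F_t$ unchanged when applied to its first $n$ arguments.

**Proposition 4.** *If $|\Theta|\ge3$, every equitable aggregator is susceptible to group irrationality.*

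## 9 Related Literature

The closest paper is Chen (2024), from which I take the question and the definitions. He treats a common social belief with power-mean tails. Theorem 1 removes both restrictions and shows that the uniqueness of the log-linear rule depends on the first. My local stability argument parallels his and those of Bohren and Hauser (2021) and Frick et al. (2023).

The literature on non-Bayesian learning gives conditions for learning with correctly specified signals (Jadbabaie et al., 2012; Molavi et al., 2018). Oukaci et al. (2026) allow heterogeneous and time-varying rules under smoothness and curvature bounds. Proposition 2 adapts the log-score argument of this literature, with conservation in place of curvature. Under misspecification, log-linear rules are known to select minimizers of weighted relative entropy (Nedić et al., 2017; Rodríguez Farrés and Cerquides, 2026), and to be open to deception (Ntemos et al., 2021). Mitra et al. (2021) resist adversaries by keeping a separate private belief and assuming redundancy in the network. Golub and Jackson (2010) and Cerreia-Vioglio et al. (2024) study wisdom when signals arrive only once. Acemoglu et al. (2010) trace the spread of misinformation to non-reciprocal influence in a linear model, an idea that Theorem 1 echoes.

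Several ingredients come from other fields. Average-preserving nonlinear protocols are standard in control theory (Olfati-Saber and Murray, 2003), and capping is used for robust decentralized optimization by He et al. (2022). De Smet and Aeyels (2009) and Bürger et al. (2013) characterize clustering in deterministic systems with saturating pairwise interactions. Lemma 8 below is a stochastic counterpart of their results that needs no pairwise structure. Lemma 6 uses the argument of Crandall and Tartar (1980); see also Bénilan and Crandall (1991). Lemma 7(iii) is a nonlinear analogue of Gale's (1957) flow theorem, and the minimum-norm argument in Lemma 8 is that of Pazy (1971). The contribution here is that conservation, which those literatures assume, is necessary and sufficient for robust learning.

## 10 Conclusion

Within a broad class of rules, a society preserves its members' ability to learn exactly when communication redistributes evidence without changing its total. Such rules cannot prevent every collective error, but those with finite capacities can confine the errors of a minority.

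Two questions remain open. I do not know whether Proposition 1 holds without its boundedness condition. In addition, with three or more states, Theorem 2 identifies the states on which society can settle but does not determine when it settles with probability one.

## A Proofs

Assumption 1 is maintained throughout. The symbol $\|\cdot\|$ denotes the maximum norm, and $\mathcal F_t=\sigma(s_1,\dots,s_t)$. For states $\theta'\neq\theta$, let

$$d^{\theta'\theta}_{i,t}=\log\frac{\mu_{i,t}(\theta')}{\mu_{i,t}(\theta)},\qquad Z^{\theta'\theta}_{i,t}=\log\frac{\hat l_i(s_{i,t}|\theta')}{\hat l_i(s_{i,t}|\theta)}.$$

Then $\mathbb EZ_i^{\theta'\theta}=\mathcal R_i(\theta)-\mathcal R_i(\theta')$, and (2) and (4) give

$$d^{\theta'\theta}_t=T(\log\mu_{t-1}(\theta'))-T(\log\mu_{t-1}(\theta))+Z_t^{\theta'\theta}. \tag{8}$$

### A.1 Auxiliary results

Let $Z$ be a finitely supported random vector in $\mathbb R^n$ with i.i.d. copies $Z_t$. Define $Y_0=0$ and $Y_t=T(Y_{t-1})+Z_t$. If another sequence satisfies $x_t=T(x_{t-1})+Z_t+\zeta_t$, then induction using (3) gives

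$$\|x_t-Y_t\|\le\|x_0\|+\sum_{\tau\le t}\|\zeta_\tau\|,\qquad \max x_t\le\max Y_t+\max x_0+\sum_{\tau\le t}\|\zeta_\tau\|. \tag{9}$$

**Lemma 1.** *The ratio $\max Y_t/t$ converges almost surely to a constant $\Lambda(Z)$. For every $L\ge1$,*

$$\mathbb E\min Y_L\le L\Lambda(Z)\le\mathbb E\max Y_L. \tag{10}$$

*Moreover, $\Lambda(Z+a\mathbf 1)=\Lambda(Z)+a$, and $|\Lambda(Z)-\Lambda(Z')|\le\mathbb E\|Z-Z'\|$ under any coupling.*

*Proof.* Let $Y_{\tau,t}$ be the process restarted from $0$ at date $\tau$. By (3),

$$Y_{\tau,t}+(\min Y_\tau)\mathbf 1\le Y_t\le Y_{\tau,t}+(\max Y_\tau)\mathbf 1.$$

So $\max Y_{\tau,t}$ is an integrable subadditive process generated by an i.i.d. sequence. By Kingman's (1968) theorem, $\max Y_t/t$ converges almost surely to $\inf_L\mathbb E\max Y_L/L$. Also, $\min Y_{kL}$ is at least a sum of $k$ independent copies of $\min Y_L$, which gives the lower bound in (10). Adding $a\mathbf 1$ to $Z$ adds $at\mathbf 1$ to $Y_t$. The last claim follows from (9) and the law of large numbers. □

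**Lemma 2.** *Fix $\theta$, and let $Y^{\theta'}$ be the process driven by $Z^{\theta'\theta}$.*

*(i) If society settles on $\theta$, then $\|d_t^{\theta'\theta}-Y_t^{\theta'}\|=o(t)$. Hence this event is null if $\Lambda(Z^{\theta'\theta})>0$ for some $\theta'$.*

*(ii) If $\Lambda(Z^{\theta'\theta})<0$ for all $\theta'\ne\theta$, society settles on $\theta$ with positive probability from all priors sufficiently concentrated on $\theta$. With good news, it does so from every prior.*

*Proof.* Equations (3) and (8) give two properties.

(a) $\max d_t^{\theta'\theta}\le\max d_{t-1}^{\theta'\theta}+\max Z_t^{\theta'\theta}$.

(b) $d_t^{\theta'\theta}=T(d_{t-1}^{\theta'\theta})+Z_t^{\theta'\theta}+\zeta_t$, where $\zeta_t\to0$ uniformly as $\mu_{t-1}(\theta)\to\mathbf 1$.

For (b), put $x=\log\mu_{t-1}(\theta)\le0$ and $d=d_{t-1}^{\theta'\theta}$. Both $T_i(d+x)-T_i(d)$ and $T_i(x)$ lie in $[\min x,\max x]$, so $\|\zeta_t\|\le\|x\|$.

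Part (i) follows from (b) and (9).

For (ii), choose $\delta>0$ with $\Lambda(Z^{\theta'\theta})<-2\delta$ for all $\theta'\ne\theta$. For some $R\ge0$, the event

$$E=\{\max Y^{\theta'}_t\le R-2\delta t\ \text{ for all }t\text{ and all }\theta'\ne\theta\}$$

has positive probability. By (b), choose $M$ so that $\|\zeta_t\|\le\delta$ whenever $\max d_{t-1}^{\theta'\theta}\le-M$ for all $\theta'\ne\theta$. Suppose that $\max d_0^{\theta'\theta}\le-M-R$ for all $\theta'\ne\theta$. On $E$, induction using (9) gives $\max d_t^{\theta'\theta}\le-M-\delta t$, so society settles on $\theta$.

With good news, the profile in which everyone receives good news for $\theta$ has positive probability. By (a), finitely many repetitions of this profile lead from any prior to the required region. □

The next lemma shows that likelihood ratios can be prescribed almost freely.

**Lemma 3.** *Let $(V^\theta)_{\theta\in\Theta}$ be jointly distributed, finitely supported random vectors in $\mathbb R^n$, and let $\eta>0$. There are $(S,l,\hat l)$ with full support and good news, and a coupling, such that*

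$$\mathbb E\|Z^{\theta'\theta}-(V^{\theta'}-V^\theta)\|<\eta\quad\text{for all }\theta',\theta.$$

*If the rows $V_i=(V_i^\theta)_\theta$ are independent across $i$, so are the signals.*

*Proof.* Let $S_i$ be the disjoint union of $\Theta$ and the support of $V_i$. For $v$ in that support, set $\hat l_i(v|\theta)=be^{v^\theta}$. Set $\hat l_i(\theta'|\theta)=b$ for $\theta'\ne\theta$, and assign the remaining mass to the signal $\theta$. For small $b>0$ that mass exceeds $b$, so signal $\theta$ is good news for state $\theta$.

Let $s_i=V_i$, except that, independently across individuals and with probability $\eta'>0$, it is replaced by a uniform draw from $S_i$. This distribution has full support. When no replacement occurs, $Z^{\theta'\theta}=V^{\theta'}-V^\theta$. With $b$ fixed, all these variables are bounded, so a small $\eta'$ suffices. □

**Lemma 4.** *Suppose that $\mathbb EZ=0$ and $\Lambda(Z)\ne0$. Then the conclusion of Theorem 1(ii) holds. If $Z$ has independent coordinates, the signals can be taken independent across individuals.*

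*Proof.* Let $3\delta=|\Lambda(Z)|$. In each case, apply Lemma 3 with $\eta=\delta$ and then Lemma 1.

*Case 1: $\Lambda(Z)>0$.* Take $V^{\theta^*}=0$ and $V^\theta=Z-2\delta\mathbf 1$ for $\theta\ne\theta^*$. Then $\mathbb EZ_i^{\theta\theta^*}<0$ for all $i$, so perceptions are innocuous. However, $\Lambda(Z^{\theta\theta^*})>0$. By Lemma 2(i), society settles on $\theta^*$ with probability zero.

*Case 2: $\Lambda(Z)<0$.* Fix $\theta_0\ne\theta^*$. Take $V^{\theta_0}=0$, $V^{\theta^*}=Z+2\delta\mathbf 1$, and $V^\theta=-\delta\mathbf 1$ for all other states. Again $\mathbb EZ_i^{\theta\theta^*}<0$ for all $i$ and $\theta\ne\theta^*$. Now $\Lambda(Z^{\theta\theta_0})<0$ for all $\theta\ne\theta_0$. By Lemma 2(ii), society settles on $\theta_0$ with positive probability. □

**Lemma 5.** (Rare news) *Let Assumption 2 hold. Let $V$ be finitely supported, and let $\xi_\varepsilon$ be an independent Bernoulli variable with mean $\varepsilon$. Then*

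$$\lim_{\varepsilon\downarrow0}\Lambda(\xi_\varepsilon V)/\varepsilon=\mathbb EC(V).$$

*Proof.* Fix $L$. If no news arrives in the first $L$ periods, then $Y_L=0$. If news arrives only at date $L-k$, which has probability $\varepsilon(1-\varepsilon)^{L-1}$, then $Y_L$ is distributed as $T^k(V)$. The remaining event has probability $O(\varepsilon^2)$, and $Y_L$ is bounded. Hence

$$\mathbb E\max Y_L=\varepsilon\sum_{k<L}\mathbb E\max T^k(V)+O(\varepsilon^2),$$

and likewise for the minimum. By (10), every limit point of $\Lambda(\xi_\varepsilon V)/\varepsilon$ lies between

$$\frac1L\sum_{k<L}\mathbb E\min T^k(V)\quad\text{and}\quad\frac1L\sum_{k<L}\mathbb E\max T^k(V).$$

Both bounds tend to $\mathbb EC(V)$ as $L\to\infty$. □

**Lemma 6.** *For all $w\in\Delta_{++}(N)$, $H\subseteq N$, $x,y\in\mathbb R^n$ and $k\in\mathbb R$,*

$$\sum_{i\in H}w_i\big(T_i(x)-T_i(y)-k\big)^+\le\sum_{i\in H}w_i(x_i-y_i-k)^++\omega(H). \tag{11}$$

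*If the rule conserves $w$, then for every convex $\Phi:\mathbb R\to\mathbb R$,*

$$\sum_iw_i\Phi\big(T_i(x)-T_i(y)\big)\le\sum_iw_i\Phi(x_i-y_i). \tag{12}$$

*Proof.* Let $\bar x$ be the coordinatewise maximum of $x$ and $y+k\mathbf 1$. Then $T(\bar x)\ge T(x)$ and $T(\bar x)\ge T(y)+k\mathbf 1$. So the left side of (11) is at most

$$\big(T(\bar x)-T(y)-k\mathbf 1\big)[H]=(\bar x-y-k\mathbf 1)[H]-q_H(\bar x)+q_H(y).$$

Since $\bar x_i-y_i-k=(x_i-y_i-k)^+$, this proves (11).

Under conservation, $\omega(N)=0$, and (12) holds with equality for affine $\Phi$. On the finitely many points appearing in (12), a convex function equals an affine function plus a nonnegative combination of functions $(\cdot-k)^+$. □

### A.2 Proof of Theorem 1

**Part (i).** Innocuousness gives $\mathbb EZ_i^{\theta\theta^*}<0$. Hence, for small $\lambda>0$,

$$\rho:=\max_{i,\ \theta\ne\theta^*}\mathbb E\exp(\lambda Z_i^{\theta\theta^*})<1.$$

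Fix $\theta\neq\theta^*$ and let $M_t=\sum_iw_i\exp(\lambda d_{i,t}^{\theta\theta^*})$. By (8) and (12), $\mathbb E[M_t|\mathcal F_{t-1}]\le\rho M_{t-1}$. Thus $\mathbb E\sum_tM_t<\infty$, and $M_t\to0$ almost surely. All weights are positive, so $\mu_{i,t}(\theta)\to0$ for every $i$. With uniform priors $M_0=1$, and Markov's inequality gives the stated bound.

**Part (ii).** Suppose that no such environment exists. By Lemmas 4 and 5, $\mathbb EC(V)=0$ for every finitely supported $V$ with mean zero.

Taking $V$ uniform on $x,-x$ shows that $C$ is odd. Taking $V$ uniform on $x,y,-x-y$ then shows that $C$ is additive. By (3), $C$ is continuous and monotone, with $C(\mathbf 1)=1$. Therefore

$$C(x)=w\cdot x\quad\text{for some }w\in\Delta(N). \tag{13}$$

So far Assumption 3 has not been used. It now gives $w_i>0$ for all $i$. Finally, $C(T(x))=C(x)$, so the rule is conservative. □

### A.3 Proof of Proposition 1

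Suppose that no such environment with independent signals exists. By Lemma 4, $\Lambda(Z)=0$ whenever $Z$ has mean zero and independent coordinates. Apply Lemma 5 to vectors supported on the $i$th axis. The preceding argument gives $C(ae_i)=w_ia$ for all $a\in\mathbb R$, with some $w_i\in[0,1]$.

Fix $x\in\mathbb R^n$ and $\lambda\in\mathbb R$, and put $m=x-T(x)+\lambda\mathbf 1$. Let

$$Z_i=m_i-m_i\xi_i/\varepsilon,$$

where the $\xi_i$ are independent Bernoulli variables with mean $\varepsilon$. Then $\mathbb EZ=0$, so $\Lambda(Z)=0$. Call $\xi_{i,t}=1$ a shock. Fix $L>k$ and let $\varepsilon\to0$.

- With probability tending to one, there is no shock up to date $L$. The path $x+\lambda t\mathbf 1$ then solves the recursion, so $\|Y_L-\lambda L\mathbf 1\|\le2\|x\|$.
- With probability $\varepsilon(1+o(1))$, the only shock hits a given $i$ at a given date $\tau$. Then $Y_L$ is within $L\|m\|$ of $T^{L-\tau}(-m_ie_i/\varepsilon)$. If $L-\tau\ge k$, the hypothesis places this vector within a constant of its consensus $-(w_im_i/\varepsilon)\mathbf 1$. The contribution to $\mathbb E\max Y_L$ therefore tends to $-w_im_i$. For each of the last $k$ dates, the contribution is at most $|m_i|+o(1)$ in absolute value.
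- Two or more shocks have probability $O(\varepsilon^2)$ and give $\|Y_L\|=O(1/\varepsilon)$. Their contribution vanishes.

It follows that

$$\limsup_{\varepsilon\to0}\big|\mathbb E\max Y_L-L(\lambda-w\cdot m)\big|\le2\|x\|+2k\sum_i|m_i|,$$

and the same bound holds for $\mathbb E\min Y_L$. By (10), $\mathbb E\min Y_L\le0\le\mathbb E\max Y_L$. Letting $L\to\infty$ yields $\lambda=w\cdot m$.

The choice $x=0$, $\lambda=1$ gives $\sum_iw_i=1$. The choice $\lambda=0$ gives $w\cdot T(x)=w\cdot x$ for all $x$. Hence $C(x)=w\cdot x$, and Assumption 3 makes all weights positive. The rule is conservative. □

### A.4 Proof of Theorem 2

In this subsection the rule is conservative and satisfies Assumption 2.

**Lemma 7.** *Let $G$ be a nonempty proper subset of $N$.*

*(i) If $\min_{i\in G}x_i-\max_{j\notin G}x_j\to\infty$, then $q_G(x)\to c(G)$.*

*(ii) $c(G)>0$.*

*(iii) If $m[G']<c(G')$ for every nonempty $G'\subseteq N$, there is an $x$ with $x-T(x)\ge m$.*

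*Proof.* (i) By its definition, $q_G$ is weakly decreasing in the coordinates outside $G$. Since $q_G=-q_{N\setminus G}$, it is weakly increasing in those inside $G$. It is also invariant under adding constants. Fix any $y$. Once the gap is large, some translate of $x$ lies above $y$ on $G$ and below $y$ outside $G$. Then $q_G(x)\ge q_G(y)$. Take the supremum over $y$.

(ii) Let $\mathbf 1_G$ be the indicator vector of $G$. Then $0\le T(\mathbf 1_G)\le\mathbf 1$. If $c(G)=0$, then $T_i(\mathbf 1_G)=1$ on $G$, and conservation gives $T(\mathbf 1_G)=\mathbf 1_G$. This contradicts Assumption 2.

(iii) Let $x^0=0$ and $x^{k+1}=(T(x^k)+m)^+$. This sequence is weakly increasing. Let $G'$ be the set of coordinates that diverge, and suppose that it is nonempty. For large $k$,

$$0\le(x^{k+1}-x^k)[G']=m[G']-q_{G'}(x^k).$$

The right side tends to $m[G']-c(G')<0$, by (i) if $G'\neq N$ and by conservation if $G'=N$. This is a contradiction. So $x^k$ converges, and its limit satisfies $x\ge T(x)+m$. □

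**Lemma 8.** *Let $m=\mathbb EZ$ and $u=u(m)$. Then $Y_t/t\to u$ almost surely. Every set $G=\{i:u_i>k\}$ satisfies $u[G]=m[G]-c(G)$. Consequently,*

$$\Lambda(Z)=\max_iu_i=\max_{G\ne\emptyset}\frac{m[G]-c(G)}{w(G)}.$$

*Proof.* Let $\|x\|_w^2=\sum_iw_ix_i^2$ and

$$K=\{p\in\mathbb R^n:p[N]=0,\ p[G]\le c(G)\text{ for all }G\}.$$

The set $K$ is closed and convex, and contains every vector $x-T(x)$. By (7), $u$ is the unique point of least norm in $m-K$.

*Step 1: the vectors $x-T(x)$ are dense in $K$.* Given $p\in K$ and $\delta>0$, Lemma 7(iii) provides $x$ with $x-T(x)-p+\delta\mathbf 1\ge0$. This vector has weighted mean $\delta$, so its coordinates are at most $\delta/\min_iw_i$.

*Step 2: deterministic signals.* Let $A(x)=T(x)+m$ and $y_t=A^t(0)$. Then

$$\frac{y_t}t=m-\frac1t\sum_{\tau<t}\big(y_\tau-T(y_\tau)\big)\in m-K. \tag{14}$$

By (12), $A$ is nonexpansive in $\|\cdot\|_w$. Thus, for every $x$,

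$$\|y_t-x\|_w\le\|x\|_w+t\|A(x)-x\|_w.$$

By Step 1, $\inf_x\|A(x)-x\|_w=\|u\|_w$. Every limit point of the bounded sequence $y_t/t$ therefore lies in $m-K$ and has norm at most $\|u\|_w$. Hence $y_t/t\to u$.

*Step 3: random signals.* Let $b>0$ bound $\|Z-m\|$. Hoeffding's lemma gives $\mathbb Ee^{\lambda(Z_i-m_i)}\le e^{\lambda^2b^2/2}$ for all real $\lambda$. Together with (12), this yields

$$\mathbb E\sum_iw_ie^{\lambda(Y_{i,t}-y_{i,t})}\le e^{t\lambda^2b^2/2}.$$

Thus $\mathbb P(|Y_{i,t}-y_{i,t}|>\delta t)\le(2/w_i)e^{-t\delta^2/(2b^2)}$. By the Borel–Cantelli lemma, $Y_t/t\to u$.

*Step 4: level sets.* Let $G=\{i:u_i>k\}$. The claimed equality is immediate if $G$ is $\emptyset$ or $N$. Otherwise, Step 2 and Lemma 7(i) give $q_G(y_t)\to c(G)$, and (14) gives $u[G]=m[G]-c(G)$.

For every nonempty $G$, we have $w(G)\max_iu_i\ge u[G]\ge m[G]-c(G)$. Both inequalities are equalities when $G=\arg\max_iu_i$. □

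By Lemma 8, $\Lambda(Z^{\theta'\theta})=\mathcal D(\theta',\theta)$. Lemmas 2 and 8 now give parts (i) and (iii) of Theorem 2, and the first claim of part (ii).

It remains to treat $\Theta=\{\theta,\theta'\}$. Write $d_t=d_t^{\theta'\theta}$. Equation (8) reads $d_t=Q(d_{t-1})+Z_t$, where

$$Q(d)=T\big(-\log(1+e^{-d})\big)-T\big(-\log(1+e^{d})\big).$$

The map $Q$ is monotone and satisfies $w\cdot Q(d)=w\cdot d$. Let $\bar d$ be the coordinatewise maximum of $d$ and $d'$. Then

$$\sum_iw_i\big(Q_i(d)-Q_i(d')\big)^+\le w\cdot\big(Q(\bar d)-Q(d')\big)=\sum_iw_i(d_i-d_i')^+.$$

The same holds with $d$ and $d'$ exchanged. So two belief paths that receive the same signals from some date onward stay a bounded distance apart in log-odds.

The event that society settles on $\theta$ is therefore a tail event of the signal sequence, and it is the same event for all priors. By Lemma 2(ii) it has positive probability. By Kolmogorov's zero–one law it has probability one. □

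### A.5 Proof of Proposition 2

Let $\nu_{i,t}$ be the denominator in (2), and let $p_{i,t}(s)=\sum_\theta v_{i,t}(\theta)\hat l_i(s|\theta)$. Inequality (12), with $y=0$ and $\Phi=\exp$, gives $w\cdot\psi(\mu_{t-1}(\theta))\le w\cdot\mu_{t-1}(\theta)$. Summing over states yields $\sum_iw_i\nu_{i,t}\le1$.

Let $M_t=w\cdot\log\mu_t(\theta^*)\le0$. By conservation and correct specification,

$$\begin{aligned}\mathbb E[M_t-M_{t-1}|\mathcal F_{t-1}]&=\sum_iw_i\big[-\log\nu_{i,t}+\mathrm{KL}(l_i\|p_{i,t})\big]\\&\ge\sum_iw_i\big[(\nu_{i,t}-1-\log\nu_{i,t})+\mathrm{KL}(l_i\|p_{i,t})\big],\end{aligned}$$

where KL is the Kullback–Leibler divergence. Every term in the last line is nonnegative, and their expected sum over $t$ is at most $-M_0$. Hence $\nu_{i,t}\to1$ and $p_{i,t}\to l_i$ almost surely.

For $\theta\ne\theta^*$, equations (2) and (4) then give

$$\log\mu_t(\theta)=T(\log\mu_{t-1}(\theta))+Z_t^{\theta\theta^*}+o(1).$$

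Here $m=\mathbb EZ^{\theta\theta^*}$ satisfies $m\le0$ and $m[N]<0$. Lemmas 7(ii) and 8 imply $\Lambda(Z^{\theta\theta^*})<0$. By (9), $\mu_t(\theta)\to0$ almost surely. □

### A.6 Proof of Theorem 3

Immunity to group irrationality implies immunity to strong group irrationality, so (13) holds. Suppose that $0<w_j<1$ for some $j$, and take distinct states $\alpha,\beta,\gamma$. Define deterministic vectors as follows:

- $z^\alpha$ equals $1$ at $j$ and $-M$ elsewhere;
- $z^\beta$ equals $-M$ at $j$ and $1$ elsewhere;
- $z^\gamma=0$, and $z^\theta=-\mathbf 1$ for all other states.

For large $M$, $C(z^\theta)<0$ for all $\theta\ne\gamma$. By Lemma 5, we can fix $\varepsilon>0$ such that $\Lambda(\xi_\varepsilon z^\theta)<0$ for all $\theta\ne\gamma$.

Apply Lemma 3 to $V^\theta=\xi_\varepsilon z^\theta$ with $\eta$ small. In the resulting environment, $\Theta_j=\{\alpha\}$ and $\Theta_i=\{\beta\}$ for $i\ne j$. By Lemmas 1 and 2, society settles on $\gamma$ with positive probability. This contradicts immunity.

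Hence $w=e_j$ for some $j$, and $T_j(x)=C(T(x))=C(x)=x_j$. □

### A.7 Proof of Corollary 2

Apply Theorem 2 with $\theta'=\theta^*$, so that $m=g$. The second claim follows from part (i).

For the first, let $\hat l_i(s|\theta^*)\to0$ for one signal $s$ of each $i\in B$, holding $\hat l_i(\cdot|\theta)$ fixed. Then $g_i\to-\infty$ on $B$. Eventually $g[G]<0\le c(G)$ for every $G$ that meets $B$. All other nonempty groups satisfy $g[G]<c(G)$ by hypothesis, so part (ii) applies. □

### A.8 Proof of Theorem 4

Assume $\omega(H)<\infty$, since otherwise there is nothing to prove. Write $d_t=d_t^{\theta\theta^*}$, $Z_t=Z_t^{\theta\theta^*}$ and $\tilde d_t=d_t-Z_t$. The vector $\tilde d_t$ is $\mathcal F_{t-1}$-measurable. Let $b$ bound $\|Z_t\|$, and put $k_0=\log\varepsilon-b$. If $\mu_{i,t}(\theta)>\varepsilon$, then $\tilde d_{i,t}>k_0$.

For $R>0$, define

$$\Phi(u)=\frac1R\int_{k_0-R}^{k_0}(u-k)^+\,dk.$$

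This function is nonnegative. Its derivative lies in $[0,1]$, equals $1$ above $k_0$, and is $(1/R)$-Lipschitz.

Let $M_t=\sum_{i\in H}w_i\Phi(d_{i,t})$. Integrating (11) over $k$ gives $\sum_{i\in H}w_i\Phi(\tilde d_{i,t})\le M_{t-1}+\omega(H)$. Therefore

$$M_t\le M_{t-1}+\omega(H)+\sum_{i\in H}w_i\Phi'(\tilde d_{i,t})Z_{i,t}+\frac{b^2}{2R}.$$

Since $\mathbb EZ_{i,t}=-g_i$, the variables $\sum_{i\in H}w_i\Phi'(\tilde d_{i,t})(Z_{i,t}+g_i)$ are bounded martingale differences. Their averages vanish almost surely. Summing over dates and using $M_t\ge0$, we obtain

$$\limsup_{t\to\infty}\frac1t\sum_{\tau\le t}\sum_{i\in H}w_ig_i\Phi'(\tilde d_{i,\tau})\le\omega(H)+\frac{b^2}{2R}.$$

Finally, $\Phi'(\tilde d_{i,\tau})\ge\mathbb 1\{\mu_{i,\tau}(\theta)>\varepsilon\}$. Let $R\to\infty$ through the integers. □

### A.9 Proof of Proposition 3

The log-odds now satisfy $d_t=T(d_{t-1})+Z_t^{\alpha\beta}$ exactly, so $\|d_t-Y_t\|\le\|d_0\|$.

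Suppose that the rule is conservative. By Lemma 8, $d_t/t\to u=u(m)$ almost surely. For every $G$,

$$m[G]-c(G)\le u[G]\le\sum_iw_iu_i^+.$$

By Lemma 8, both inequalities are equalities for $\{i:u_i>0\}$ and for $\{i:u_i\ge0\}$. The second inequality is strict unless $G$ lies between these two sets. They are therefore the smallest and largest maximizers, and the claim about beliefs follows. If all $m_i$ are positive, $N$ is the unique maximizer. If all are negative, $\emptyset$ is. This proves immunity.

Suppose that the rule is not conservative. Then $C$ is not linear, so the argument in A.2 and Lemma 5 provide $Z$ with $\mathbb EZ=0$ and $\Lambda(Z)\ne0$. Apply Lemma 3 to $V^\alpha=Z-\frac12\Lambda(Z)\mathbf 1$ and $V^\beta=0$, with $\eta$ small.

If $\Lambda(Z)>0$, then $\Theta_i=\{\beta\}$ for all $i$, yet $\max d_t\to+\infty$. If $\Lambda(Z)<0$, then $\Theta_i=\{\alpha\}$ for all $i$, yet $\max d_t\to-\infty$. Taking $\theta^*=\beta$ in the first case and $\theta^*=\alpha$ in the second gives strong group irrationality. □

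### A.10 Proof of Proposition 4

Let $S_i=\Theta$. Give everyone the perception $\hat l(s|\theta)=2/(|\Theta|+1)$ if $s=\theta$, and $1/(|\Theta|+1)$ otherwise. Then $\Theta_i$ is the set of modes of $l_i$.

Choose distinct states $\alpha,\beta,\gamma$, and $\eta>0$ with $(1-\frac1n)(\frac12+\eta)<\frac12-\eta$. Let everyone independently observe $\gamma$ with probability $\frac12-\eta$. Otherwise, individual 1 observes $\alpha$ and the others observe $\beta$. Perturb this distribution slightly to obtain a full-support $l$. No marginal of $l$ has $\gamma$ as a mode, but $\gamma$ is the unique mode of the average marginal.

Construct $\bar l$ by applying to each signal profile an independent, uniformly drawn permutation from the symmetry group. By transitivity, every marginal of $\bar l$ is the average marginal of $l$. So $\Theta_i=\{\gamma\}$ for all $i$ under $\bar l$.

Perceptions are common, so permuting signals only permutes posteriors. By induction, the two coupled environments generate the same social beliefs, and the same posteriors up to permutation. If group irrationality has probability zero under $\bar l$, society settles on $\gamma$ almost surely in both environments. Under $l$, this is group irrationality. □
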